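\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ox}{\mathcal{O}_{\X}}
\newcommand{\Oy}{\mathcal{O}_{\Y}}
\newcommand{\ax}{\alpha_{\X}}
\newcommand{\ay}{\alpha_{\Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}
\title{Blackwell's Approachability with Approximate Best Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garber and Massalha showed that if the two action sets of a non-negative bi-linear game have approximation oracles with ratios $\ax\ge1\ge\ay$, then the downward closure of an approachable target remains efficiently approachable after scaling by $\ax\ay^{-1}$. Their oracles must be accurate on all non-negative weights. We ask what is possible when an oracle is only an approximate \emph{best response}, accurate on the weights that the opponent can induce. In dimension $r$, we show that the player's oracle alone yields the scaling $1+\sqrt{r(\ax^2-1)}$, and that this is optimal up to logarithmic factors for all $\ax\in[1,2]$. Thus exact best responses lose nothing, while $1.01$-approximate ones lose about $\sqrt r$. This loss persists when the adversary's set also has a best-response oracle of any constant ratio below one, already in scalar zero-sum games. Under a cryptographic assumption it persists when both oracles are explicit polynomial-time algorithms. Finally, if just one oracle is exact or accurate on all non-negative weights, then $\ax\ay^{-1}$ is attainable, and we show that this factor cannot in general be improved.
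\end{abstract}

\section{Introduction}
In Blackwell's approachability problem \cite{Bla}, a player and an adversary repeatedly choose actions $x_t\in\X$ and $y_t\in\Y$, and the player tries to steer the average of a vector loss $\ell(x_t,y_t)$ towards a convex set $S$. Garber and Massalha \cite{GM} studied this problem for action sets over which optimization is NP-hard. They assumed a minimization oracle for $\X$ with ratio $\ax\ge1$ and a maximization oracle for $\Y$ with ratio $\ay\le1$. They proved that if $S$ is approachable, then the downward closure of $\ax\ay^{-1}S$ is efficiently approachable.

Their algorithms call the oracles on weight vectors that need not arise in the game, so the ratios must hold for \emph{all} non-negative weights. This is often more than is available. Hamiltonian cycles, one of the motivating examples in \cite{GM}, can be approximated only under a promise such as the triangle inequality. Other promises, such as being an $\ell_1$ metric, are themselves NP-hard to test \cite{AD}. In double-oracle methods for large games \cite{MGB,Lan}, the only meaningful input to the oracle is an actual mixed strategy of the opponent. The assumption common to these cases is that one can \emph{approximately best-respond to whatever the opponent can play}. Is this enough to play the game approximately well?

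We show that the answer is no, and we determine the loss: it is the square root of the dimension, for every fixed pair of inexact ratios. The phenomenon appears already for a scalar loss, so it is also a statement about solving bi-linear zero-sum games with approximate best responses.

Our algorithm is a version of fictitious play that minimizes the \emph{squared} past losses. The gradients of this objective are mixtures of past plays of the adversary, so they are legal oracle inputs. Its analysis uses the log-determinant argument for follow-the-leader \cite{HAK}; see also \cite{HKLM} for experts of low rank. We pass from scalar games to approachability by the reduction of \cite{ABH,Shi}, run in phases as in \cite{MPS,MMOSZ} when there is no oracle for $\Y$.

Our lower bounds embed the game of naming the larger number, with exponentially many numbers, in few dimensions. The embedding uses the dyadic decomposition and hashing of count-min sketches \cite{CM}, and the codes of Kautz and Singleton \cite{KS}. The main difficulty is to keep the oracle nearly optimal against \emph{every} mixture while it reveals no large number.

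Finally, we discuss the closest earlier work. Kakade, Kalai and Ligett \cite{KKL}, followed by \cite{Gar,HHLL}, turned approximation algorithms into online algorithms for linear losses. Restricted cones of weights are allowed in \cite{KKL,HHLL}, but the algorithms there need computational access to the cone. Our lower bounds show that some such access is necessary. Response-based approachability \cite{BS} assumes that the scalar games can be solved, which is the difficulty here.

Hazan and Koren \cite{HK} proved that even exact best responses do not suffice in general games. Related hidden-order constructions appear in \cite{Blum} and, for the double-oracle algorithm, in \cite{ZS}, and \cite{AADDF} gives upper bounds exponential in the Littlestone dimension. The hardness in \cite{HK} requires large rank: by Theorem~\ref{thm:main}, exact best responses do suffice when the dimension is polynomial. We know of no earlier lower bound for general algorithms with approximate best responses that is superpolynomial in the dimension of a bi-linear game.

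\section{Preliminaries}
\subsection{Notation}
Norms are Euclidean for vectors and spectral for matrices, and $\|x\|_V^2=x^\top Vx$. The unit ball is $\B$ and its non-negative part is $\B_+$. For a compact set $\K$ we let $R_\K$ be a known bound on the norms of its points. We write $h_\K(w)=\max_{z\in\K}\ip wz$ and $\K_\downarrow=\{z: z\le z'\text{ for some }z'\in\K\}$. Euclidean distance to a set is $d(\cdot,\cdot)$.

\subsection{Blackwell's Approachability}
An instance $(\X,\Y,\ell,S)$ consists of compact convex sets $\X\subset\R^n$, $\Y\subset\R^m$, $S\subset\R^d$ and a bi-linear map $\ell$ into $\R^d$. In round $t$ the player picks $x_t\in\X$, the adversary then picks $y_t\in\Y$, and the player observes $y_t$. The set $S$ is approachable if the player can force $d(\bar\ell_T,S)\to0$, where $\bar\ell_T=\frac1T\sum_{t\le T}\ell(x_t,y_t)$.

Define the matrix $A_w$ by $x^\top A_wy=\ip w{\ell(x,y)}$, and put
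\[
\|\ell\|=\max_{w\in\B}\|A_w\|,\qquad G=\|\ell\|R_\X R_\Y,\qquad v(w)=\min_{x\in\X}\max_{y\in\Y}x^\top A_wy .
\]
Blackwell's theorem \cite{Bla} says that $S$ is approachable if and only if $v(w)\le h_S(w)$ for all $w$.

\section{Setup and Main Result}
The following assumption of \cite{GM} is in force throughout.
\begin{assumption}
$\X\subset\R^n_+$, $\Y\subset\R^m_+$, the map $\ell$ is non-negative on $\R^n_+\times\R^m_+$, and $S$ is approachable. The player knows $\ell$ and can optimize linear functions over $S$.
\end{assumption}

\begin{definition}[best-response oracle]
Maps $\Ox:\R^n_+\to\X$ and $\Oy:\R^m_+\to\Y$ are \emph{best-response oracles} with ratios $\ax\ge1$ and $0<\ay\le1$ if, respectively,
\begin{align*}
\ip{\Ox(c)}c&\le\ax\min_{x\in\X}\ip xc&&\text{whenever } c=A_wy,\ w\ge0,\ y\in\Y,\\
\ip{\Oy(c)}c&\ge\ay\max_{y\in\Y}\ip yc&&\text{whenever } c=A_w^\top x,\ w\ge0,\ x\in\X.
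\end{align*}
An oracle is \emph{global} if its inequality holds for all $c\ge0$, and \emph{exact} if its ratio is $1$.
\end{definition}

The player may submit any non-negative vector, but the answer is only guaranteed to be good on the listed ones. In \cite{GM} both oracles are global.

We call a factor $\beta\ge1$ \emph{attainable} if, for every $\epsilon>0$, the player can guarantee $d(\bar\ell_T,(\beta S)_\downarrow)\le\epsilon$ using polynomially many rounds, oracle calls and arithmetic operations. Polynomial refers to $1/\epsilon$, the dimensions, the radii, $\|\ell\|$, $\ax$ and $\ay^{-1}$.

\begin{theorem}[main result]\label{thm:main}
Let $r=\min\{n,m\}$ and $\rho=1+\sqrt{r(\ax^2-1)}$.
\begin{enumerate}
\item With a best-response oracle for $\X$ and no oracle for $\Y$, the factor $\rho$ is attainable. For $\ax\in(1,2]$, possibly depending on $r$, no factor $\beta$ with $1\le\beta\le\sqrt{r(\ax-1)}/\log^7r$ is attainable.
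\item With best-response oracles for both sets, $\rho\ay^{-1}$ is attainable at rate $O(1/\sqrt T)$. For all constants $\ax>1>\ay$, the factor $\sqrt r/\log^3r$ is not attainable, and the factor $r^{1/2-\eta}$ requires $2^{r^{\Omega(\eta)}}$ rounds or oracle calls.
\item If one of the two oracles is global or exact, then $\ax\ay^{-1}$ is attainable at rate $O(1/\sqrt T)$. For all constants $\ax>1>\ay$, no smaller constant is attainable from a best-response oracle for $\X$ and a global oracle for $\Y$.
\end{enumerate}
The algorithms are deterministic. The lower bounds hold for $d=1$, against randomized players with unlimited computation.
\end{theorem}

The detailed statements are Theorems~\ref{thm:one-up}, \ref{thm:one-low}, \ref{thm:two-up}, \ref{thm:two-low}, \ref{thm:good-up} and \ref{thm:good-low}. Theorem~\ref{thm:explicit} gives a version of the second lower bound without oracles.

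\section{From Approachability to Scalar Games}
Split the game into $P$ phases of equal length, and let $z_p$ be the average loss in phase $p$. Before each phase the player chooses $w_p\in\B_+$ by online gradient descent on the functions $f_p(w)=\beta h_S(w)-\ip w{z_p}$. This is the reduction of \cite{ABH,Shi}, restricted to non-negative directions.

\begin{lemma}\label{lem:outer}
If $\ip{w_p}{z_p}\le\beta v(w_p)+\epsilon$ for all $p$, then
$d(\bar\ell_T,(\beta S)_\downarrow)\le\epsilon+3(G+\beta R_S)/\sqrt P$.
\end{lemma}
\begin{proof}
The support function of $(\beta S)_\downarrow$ equals $\beta h_S$ on $\R^d_+$ and is infinite elsewhere. Hence the distance equals $-\min_{w\in\B_+}\frac1P\sum_pf_p(w)$. By Blackwell's theorem, $f_p(w_p)\ge-\epsilon$. The functions $f_p$ are $(G+\beta R_S)$-Lipschitz and $\B_+$ has diameter at most $2$. So the regret of online gradient descent is at most $3(G+\beta R_S)\sqrt P$ \cite[Theorem 3.1]{Haz}.
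\end{proof}

\section{Best-Response Oracle for the set $\X$}
\subsection{Least-squares fictitious play}
Let $\K,\C\subseteq\B$ be compact convex sets with $\ip xc\ge0$ on $\K\times\C$. Suppose that $\C$ spans a space of dimension at most $r$. Let $\mathcal O$ minimize linear functions over $\K$ with ratio $\alpha$ on all non-negative multiples of points of $\C$.

\begin{algorithm}[H]
\caption{Least-Squares Fictitious Play}\label{alg:ls}
\begin{algorithmic}[1]
\STATE \textbf{input:} oracle $\mathcal O$, accuracy $\xi\in(0,1]$
\STATE $\gamma\gets\xi^3$, \ $N\gets\lceil\xi^{-4}\ln(3/\xi^2)\rceil$, \ $W_1\gets0$
\FOR{$t=1,\dots,N$}
\STATE $x\gets\mathcal O(0)$
\FOR{$k=0,\dots,\lceil4/\xi^2\rceil-1$}
\STATE $x\gets x+\frac2{k+2}(\mathcal O(W_tx)-x)$ \COMMENT{Frank--Wolfe step for $x^\top W_tx$}
\ENDFOR
\STATE play $x_t=x$ and observe $c_t\in\C$
\STATE $W_{t+1}\gets(W_t+\gamma c_tc_t^\top)/(1+\gamma)$
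\ENDFOR
\end{algorithmic}
\end{algorithm}

We have $W_t=\sum_{s<t}p_sc_sc_s^\top$ with $p_s\ge0$ and $\sum_sp_s\le1$. Therefore $W_tx=\sum_sp_s\ip x{c_s}c_s$ is a non-negative multiple of a point of $\C$, and every call is covered by the oracle's guarantee. The next lemma is proved in Appendix~\ref{app:fw}.

\begin{lemma}\label{lem:fw}
$x_t^\top W_tx_t\le\alpha^2\min_{x\in\K}x^\top W_tx+\xi^2$ for all $t$.
\end{lemma}

\begin{lemma}\label{lem:ls}
Let $\rho=1+\sqrt{r(\alpha^2-1)}$. For every sequence $c_1,\dots,c_N\in\C$,
\[
\frac1N\sum_{t=1}^N\ip{x_t}{c_t}\le\rho v+3(\rho+\sqrt r)\xi,\qquad\text{where } v=\min_{x\in\K}\max_{t\le N}\ip x{c_t}.
\]
\end{lemma}
\begin{proof}
For the analysis, project $\K$ onto the span of $\C$ and work in that space. This changes no loss. Define
\[
V_t=W_t+\xi^2I,\qquad\tau_t=c_t^\top V_t^{-1}c_t,\qquad F_t=\min_{x\in\K}\|x\|_{V_t}^2,
\]
and let $x_t^*$ attain $F_t$. Then $F_t\le F:=v^2+\xi^2$ and $\gamma\tau_t\le\xi$. Also $\xi\gamma N\ge\ln(3/\xi^2)\ge1$. The update rule and the optimality of $x_t^*$ give
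\begin{align}
(1+\gamma)V_{t+1}&\succeq V_t+\gamma c_tc_t^\top,\label{eq:V}\\
\|x\|_{V_t}^2&\ge F_t+\|x-x_t^*\|_{V_t}^2\qquad(x\in\K).\label{eq:pyth}
\end{align}
We bound the three quantities on the right of
\begin{equation}\label{eq:split}
\ip{x_t}{c_t}\le\ip{x_t^*}{c_t}+\|x_t-x_t^*\|_{V_t}\sqrt{\tau_t}.
\end{equation}

First, taking determinants in \eqref{eq:V} gives
\[
\frac{\gamma\tau_t}{1+\xi}\le\ln(1+\gamma\tau_t)\le r\gamma+\ln\det V_{t+1}-\ln\det V_t .
\]
Since $\xi^2I\preceq V_t\preceq2I$, the last differences sum to at most $r\ln(2/\xi^2)\le r\xi\gamma N$. Thus $\frac1N\sum_t\tau_t\le(1+\xi)^2r$.

Second, put $a=\ip{x^*_{t+1}}{c_t}$ and $e=\|x_{t+1}^*-x_t^*\|_{V_t}$. By \eqref{eq:V} and \eqref{eq:pyth}, $(1+\gamma)F_{t+1}\ge F_t+e^2+\gamma a^2$. As $0\le\ip{x_t^*}{c_t}\le a+e\sqrt{\tau_t}$, Cauchy--Schwarz yields
\[
\gamma\ip{x_t^*}{c_t}^2\le(1+\gamma\tau_t)(\gamma a^2+e^2)\le(1+\xi)\big((1+\gamma)F_{t+1}-F_t\big).
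\]
The right side sums to at most $(1+\xi)(\gamma N+1)F$. Thus $\frac1N\sum_t\ip{x_t^*}{c_t}^2\le(1+\xi)^2F$.

Third, Lemma~\ref{lem:fw} gives $\|x_t\|_{V_t}^2\le\alpha^2F_t+2\xi^2$. By \eqref{eq:pyth}, $\|x_t-x_t^*\|_{V_t}^2\le(\alpha^2-1)F+2\xi^2$.

Now average \eqref{eq:split} and apply Jensen's inequality. The average loss is at most
\[
(1+\xi)\Big(\sqrt F+\sqrt{r((\alpha^2-1)F+2\xi^2)}\Big)\le(1+\xi)\big(\rho(v+\xi)+\xi\sqrt{2r}\big).
\]
The claim follows because $v\le1$ and $\xi\le1$.
\end{proof}

\begin{theorem}\label{thm:one-up}
Let $\xi\in(0,1]$, and let $\rho$ be as in Theorem~\ref{thm:main}. Using $T=\tilde O(\xi^{-6})$ rounds and $O(\xi^{-2})$ calls to $\Ox$ per round, the player can guarantee
\[
d(\bar\ell_T,(\rho S)_\downarrow)\le3\xi\big(G(\rho+\sqrt r+1)+\rho R_S\big).
\]
\end{theorem}
\begin{proof}
Use $\lceil\xi^{-2}\rceil$ phases of length $N$. In phase $p$, run Algorithm~\ref{alg:ls} against the adversary's actual moves, with $\K=\X/R_\X$ and $\C=A_{w_p}\Y/(\|\ell\|R_\Y)$. The losses are non-negative because $w_p\ge0$, and $A_{w_p}$ has rank at most $r$. Lemma~\ref{lem:ls} gives $\ip{w_p}{z_p}\le\rho v(w_p)+3G(\rho+\sqrt r)\xi$. Apply Lemma~\ref{lem:outer}.
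\end{proof}

\subsection{Ladders}\label{sec:ladder}
All our lower bounds have the same form. Actions carry numbers, and the player pays heavily if the adversary's number is larger. Secret tags prevent the player from reaching a large number quickly.

Consider the complete binary tree of depth $D\ge2$, with leaves $0,\dots,k^\star=2^D-1$ from left to right. A \emph{node} is a vertex other than the root. We write $u\preceq j$ if the node $u$ lies on the path to the leaf $j$, including $u=j$. Let $\N(k)$ be the set of right siblings of nodes on the path to $k$. It has at most $D$ elements, and their subtrees partition $\{j:j>k\}$. For weights $\pi$ on the leaves, put $\pi(u)=\sum_{j:u\preceq j}\pi_j$.

For a prime $q$ there are vectors $\phi_u\in\{0,1\}^{Dq^2}$, one for each node, with
\begin{equation}\label{eq:phi}
\ip{\phi_u}{\phi_u}=q,\qquad\ip{\phi_u}{\phi_{u'}}\le D\quad(u\ne u'),
\end{equation}
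and with $\phi_u\perp\phi_{u'}$ when the depths differ. To obtain them, read the bits of the path to $u$ as the coefficients of a polynomial over $\mathbb F_q$ of degree below $D$. Let $\phi_u$ indicate its graph, using a separate copy of $\mathbb F_q^2$ for each depth \cite{KS}.

\begin{lemma}[tags]\label{lem:tags}
Let $\theta\in(0,1)$. There are random $0/1$ vectors $g_0,\dots,g_{k^\star}$ of dimension $O(D^3/\theta)$, and a map $\loc$ from vectors to leaves determined by them, such that:
\begin{enumerate}
\item[i.] If $Z=\sum_j\pi_jg_j$ with $\pi\ge0$ and $\sum_j\pi_j\le1$, then $\sum_{j>\loc(Z)}\pi_j\le\theta$.
\item[ii.] Say that a \emph{tag query} submits any $Z$ and receives $k=\loc(Z)$, $g_k$ and $g_{\min\{k+1,k^\star\}}$. An algorithm making at most $2^D/(4D)$ tag queries receives $k=k^\star$ with probability at most $1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Arrange the coordinates in $D^2$ rows of length $\lceil2D/\theta\rceil$, with $D$ rows for each depth. Each node independently picks a uniformly random cell in each row of its depth. Let $g_j$ indicate the cells picked by the nodes $u\preceq j$.

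Say that $Z$ \emph{passes} $u$ if all rows of $Z$ are non-negative with sum at most $1$, and all $D$ cells of $u$ exceed $\theta/D$. To compute $\loc(Z)$, walk down from the root, moving right exactly when $Z$ passes the right child.

For (i), $Z$ passes every node with $\pi(u)>\theta/D$, and it passes no node of $\N(\loc(Z))$.

For (ii), consider a modified experiment in which, at the $s$-th query, the nodes of $\N(s-1)$ are declared not passed. The walk then ends at a leaf $k\le s-1$, and the answer is determined by the query and $g_0,\dots,g_s$. So the $s$-th query depends only on $g_0,\dots,g_{s-1}$ and the algorithm's coins. In particular it is independent of the cells of the nodes in $\N(s-1)$. At most half the cells of a non-negative row with sum at most $1$ exceed $\theta/D$. Hence the query actually passes one of these nodes with probability at most $D2^{-D}$. By a union bound the two experiments agree with probability at least $3/4$, and the modified one never returns $k^\star$.
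\end{proof}

\begin{definition}[ladder]
A \emph{ladder of height $\Lambda$} consists of finite non-empty sets $X_0,\dots,X_{k^\star}$ of non-negative vectors, and non-negative vectors $b_0,\dots,b_{k^\star}$, such that $\ip x{b_j}\ge\Lambda$ whenever $x\in X_i$ and $j>i$. Given tags, its game has the scalar loss $\ell(x,y)=\ip xy$ and
\[
\X=\mathrm{conv}\{(x,g_i,0):x\in X_i,\ 0\le i\le k^\star\},\qquad\Y=\mathrm{conv}\{y^j:0\le j\le k^\star\},
\]
where $y^j=(b_j,0,g_j)$.
\end{definition}

Call a strategy \emph{$D$-limited} if its rounds and oracle calls number at most $2^D/(4D)$ in total.

\begin{lemma}\label{lem:ladder}
Fix a ladder, and oracles for its game that can each be evaluated with at most one tag query. For every $D$-limited strategy there are tags and an adversary such that, with probability at least $3/4$, the loss is at least $\Lambda(1-\theta)$ in every round. This remains true if $\Y$ is enlarged by points that do not depend on the tags.
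\end{lemma}
\begin{proof}
Draw the tags at random. The middle block of the player's action is $\sum_i\pi_ig_i$, where $\pi_i$ is the weight that the action gives to $X_i$. The adversary submits this block as a tag query, receives $k$, and plays $y^{\min\{k+1,k^\star\}}$. If $k<k^\star$, the loss is at least $\Lambda\sum_{i\le k}\pi_i\ge\Lambda(1-\theta)$. The player, the oracles and the adversary together form an algorithm to which Lemma~\ref{lem:tags}(ii) applies. Fix the tags by averaging.
\end{proof}

We say that a family of instances \emph{excludes $\beta$ with margin $\epsilon$} if every $D$-limited strategy has $d(\bar\ell_T,(\beta S)_\downarrow)\ge\epsilon$ with probability at least $3/4$, for some instance in the family and some adversary. In all families below, $d=1$, $n=m$, $\|\ell\|=1$, and the radii are polynomial in $n$.

\subsection{A matching lower bound}
To respond with the number $k$, the oracle must accept a penalty on each node of $\N(k)$. In few dimensions these penalties also hit other nodes, and this makes the response suboptimal. We hash nodes into buckets so that this effect is small unless the query concentrates on all the buckets of a penalized node. For such queries we offer a rebate, which makes it optimal to accept the penalty.

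\begin{theorem}\label{thm:one-low}
Let $\delta\in(0,1]$, $\beta\ge1$ and $D\ge\max\{20,\log_2(1/\delta)\}$. There is a family of instances of dimension $O(D^{12}\beta^2/\delta)$, with a best-response oracle for $\X$ of ratio $1+\delta$, that excludes $\beta$ with margin $1$.
\end{theorem}
\begin{proof}
Put $\Lambda=\lceil7D^3\beta\rceil+2$ and $\theta=\delta/(2\Lambda)$, and take a prime $q\in[4D\Lambda,8D\Lambda]$.

\paragraph{Buckets.} Let $t_0=\lceil9D^3/\delta\rceil$ and let $\Omega$ be a set of $2t_0$ buckets. Our assumption on $D$ gives $|\Omega|\le2^{2D-2}$. We give each node $u$ a non-empty set $\Omega_u\subseteq\Omega$ of size at most $3D$, so that
\begin{equation}\label{eq:expand}
|\{u:\Omega_u\subseteq H\}|\le|H|\qquad\text{for all }H\subseteq\Omega\text{ with }|H|\le t_0.
\end{equation}
To see that this is possible, let each node pick $3D$ independent uniform buckets. Then \eqref{eq:expand} fails with probability at most
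$\sum_{t\ge1}|\Omega|^t\,2^{(D+1)(t+1)}\,2^{-3D(t+1)}\le\sum_{t\ge1}2^{-(t+1)}<1$.

\paragraph{The adversary's vectors.} Let
\[
b_j=\Big(1,\ \sum_{u\preceq j}\mathbf 1_{\Omega_u},\ \sum_{u\preceq j}\mathbf 1_{\Omega_u}\otimes\phi_u\Big).
\]
Consider $b=\sum_j\pi_jb_j$ for a distribution $\pi$. Its second block lists the \emph{loads} $\nu(\omega)=\sum_{u:\omega\in\Omega_u}\pi(u)$. Each load is at most $D$, and their sum is at most $3D^2$. For $\omega\in\Omega_u$, let $\sigma(u,\omega)$ be the inner product of the third block of $b$ with $\frac\Lambda q\,e_\omega\otimes\phi_u$. By \eqref{eq:phi} and $\Lambda D/q\le1/4$,
\begin{equation}\label{eq:score}
\Lambda\pi(u)\le\sigma(u,\omega)\le\Lambda\pi(u)+\nu(\omega)/4 .
\end{equation}

\paragraph{The player's vectors.} The \emph{scales} are the numbers $\mu=2^i\delta/D\le D$ with integer $i\ge0$. There are at most $2D$ of them. A \emph{plan at scale $\mu$} consists of a set $H$ of buckets, a set $U$ of nodes, and a bucket $\omega_u\in\Omega_u$ for each $u\in U$. We require that $|U|\le|H|$ and that $\Omega_u\subseteq H$ for all $u\in U$. The cost of the plan is
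\begin{equation}\label{eq:plan}
\mu\Big(|H|-\frac{|U|}2\Big)+\sum_{\omega\notin H}\nu(\omega)+\sum_{u\in U}\sigma(u,\omega_u).
\end{equation}

An \emph{action} consists of one plan at each scale, together with a set $U_0$ of at most $D$ further nodes, each with a bucket $\omega_u\in\Omega_u$. Its cost is $1$, plus the costs of its plans, plus $\sum_{u\in U_0}\sigma(u,\omega_u)$. Charging constants to the first coordinate, this cost is a linear function of $b$ with non-negative coefficients. We identify the action with the coefficient vector.

A node is \emph{marked} if it lies in $U_0$ or in the set $U$ of some plan. Let $X_k$ consist of the actions that mark every node of $\N(k)$. By \eqref{eq:score}, this is a ladder of height $\Lambda$.

The set $X_{k^\star}$ contains all actions. The action whose sets are all empty costs at most $1+2D\cdot3D^2\le7D^3$ against every $b$. So $S=[0,7D^3]$ is approachable.

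\paragraph{The oracle.} It rescales its input so that the first coordinate is $1$, using the zero vector if that coordinate vanishes. It submits the last block as a tag query and receives $k$. It returns the cheapest point $(x,g_k,0)$ with $x\in X_k$.

To check the ratio, let the rescaled input be $\sum_j\pi_jy^j$. Then $\sum_{u\in\N(k)}\pi(u)\le\theta$. Take a cheapest action overall; we may assume that $U_0=\emptyset$. Each of its plans costs no more than the empty plan, hence at most $3D^2$. By \eqref{eq:plan}, each therefore has $|H|\le6D^2/\mu\le6D^3/\delta$.

We now mark the unmarked nodes $u\in\N(k)$ one at a time. Let $\omega$ be a bucket of least load in $\Omega_u$.
\begin{itemize}
\item If $\nu(\omega)<\delta/D$, add $u$ to $U_0$ with bucket $\omega$. By \eqref{eq:score}, the cost grows by at most $\Lambda\pi(u)+\delta/(4D)$.
\item Otherwise, consider the plan at the scale $\mu$ with $\mu\le\nu(\omega)<2\mu$. Add $\Omega_u$ to its set $H$. This does not increase the cost, because every bucket of $\Omega_u$ has load at least $\mu$. Then add $u$ to $U$ with bucket $\omega$. The cost changes by $\sigma(u,\omega)-\mu/2\le\Lambda\pi(u)$.
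\end{itemize}
Each set $H$ gains at most $3D^2$ buckets, so its size stays at most $t_0$. By \eqref{eq:expand}, the requirement $|U|\le|H|$ still holds. We have obtained an action in $X_k$ whose cost exceeds the optimum by at most $\Lambda\theta+\delta/4\le\delta$. The optimum is at least $1$, so the ratio is at most $1+\delta$.

\paragraph{Conclusion.} Lemma~\ref{lem:ladder} forces a loss of at least $\Lambda-\delta/2\ge7D^3\beta+1$ in every round. The dimension is $O(|\Omega|Dq^2+D^3/\theta)=O(D^{12}\beta^2/\delta)$.
\end{proof}

In this family one fixed action has loss in $S$ in every round. So the theorem also forces linear $\beta$-regret in online linear optimization, when the approximation algorithm is valid on a convex cone that the learner cannot otherwise access.

\section{Best-Response Oracles for both $\X$ and $\Y$}
An oracle for $\Y$ lets the player simulate the adversary, which restores the rate $O(1/\sqrt T)$.

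\begin{theorem}\label{thm:two-up}
With $\tilde O(T^3)$ oracle calls per round, the player can guarantee, for $\beta=\rho\ay^{-1}$,
\[
d(\bar\ell_T,(\beta S)_\downarrow)\le3\big(\ay^{-1}G(\rho+\sqrt r)+G+\beta R_S\big)/\sqrt T .
\]
\end{theorem}
\begin{proof}
Use phases of length one. Given the direction $w$, run Algorithm~\ref{alg:ls} internally as in Theorem~\ref{thm:one-up}, with $\xi=T^{-1/2}$ and with simulated moves $y_t=\Oy(A_w^\top x_t)$. Play the average $\bar x$ of the iterates. Then
\[
\ay\max_{y\in\Y}\bar x^\top A_wy\le\frac1N\sum_tx_t^\top A_wy_t\le\rho v(w)+3G(\rho+\sqrt r)\xi .
\]
Apply Lemma~\ref{lem:outer}.
\end{proof}

The second oracle does not remove the factor $\sqrt r$.

\begin{theorem}\label{thm:two-low}
Let $\delta\in(0,1]$, $\beta\ge1$ and $D\ge2$. There is a family of instances of dimension $O(D^5\beta^2/\delta^2)$, with best-response oracles of ratios $\ax=1+\delta$ and $\ay=1/(1+\delta)$, that excludes $\beta$ with margin $1$.
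\end{theorem}
\begin{proof}
We first build a ladder for arbitrary $B>0$ and $\theta\in(0,1)$. Take a prime $q\ge D^2/\theta$ with $q=O(D^2/\theta)$. Let $\N'(i)$ consist of the leaf $i$ and the left siblings of the nodes on its path. Together, $\N(i)$ and $\N'(i)$ have $D+1$ nodes, whose subtrees partition the leaves. Define
\[
\psi_j=\sum_{u\preceq j}\phi_u,\qquad a_i=\frac1q\sum_{u\in\N(i)}\phi_u,\qquad a_i'=\frac1q\sum_{u\in\N'(i)}\phi_u .
\]
The number $\ip{\phi_u}{\psi_j}/q$ equals $1$ if $u\preceq j$, and lies in $[0,\theta/D]$ otherwise. Hence
\begin{equation}\label{eq:gt}
\ip{a_i}{\psi_j}\in\mathbf 1[j>i]+[0,\theta],\qquad\ip{a_i+a_i'}{\psi_j}\in1+[0,\theta].
\end{equation}
Let $X_i=\{(1,Ba_i,Ba_i')\}$ and $b_j=(1,\psi_j,0)$; the third block is needed only in Section~\ref{sec:good}. This is a ladder of height $1+B$. Write $x^i$ for the point of $\X$ that comes from $X_i$. Then
\begin{equation}\label{eq:pay}
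\ip{x^i}{y^j}\in1+B\cdot\mathbf 1[j>i]+[0,B\theta].
\end{equation}
Since $a_{k^\star}=0$, the action $x^{k^\star}$ always has loss $1$. So $S=[0,1]$ is approachable.

Each oracle rescales its input as before and submits the block holding the opponent's tags. On receiving $k$, the oracle $\Ox$ returns $x^k$, and $\Oy$ returns $y^{\min\{k+1,k^\star\}}$.

Against a mixture of the $y^j$, the optimum is at least $1$. By Lemma~\ref{lem:tags}(i) and \eqref{eq:pay}, the answer $x^k$ costs at most $1+2B\theta$.

Against a mixture $\sum_i\pi_ix^i$, let $p=1-\pi_{k^\star}$. The optimum is at most $1+Bp+B\theta$, and the answer of $\Oy$ earns at least $\max\{1,1+B(p-\theta)\}$. So both oracles are within a factor $1+2B\theta$ of optimal.

Now choose $B=\beta+1$ and $\theta=\delta/(2B)$. Lemma~\ref{lem:ladder} forces a loss of at least $(1+B)(1-\theta)\ge1+B-\delta\ge\beta+1$. The dimension is $O(Dq^2+D^3/\theta)=O(D^5\beta^2/\delta^2)$.
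\end{proof}

This bound survives when the player is given the code of both oracles. An instance of \textsc{Sink-of-Verifiable-Line} (SVL) specifies labels $z_0,\dots,z_{k^\star}\in\{0,1\}^\lambda$ by giving $z_0$ and two circuits. One maps $(j,z_j)$ to $z_{j+1}$, and the other accepts $(j,z)$ exactly when $z=z_j$. The task is to find $z_{k^\star}$. (A line of another length is padded by repeating its last label.) Bitansky, Paneth and Rosen \cite{BPR} proved that SVL has no randomized polynomial-time algorithm, assuming sub-exponentially secure indistinguishability obfuscation and injective one-way functions. The proof of the next theorem is in Appendix~\ref{app:svl}.

\begin{theorem}\label{thm:explicit}
Fix $\delta\in(0,1]$ and $\eta\in(0,1/2)$. There are succinctly described instances with polynomial-time best-response algorithms of ratios $1+\delta$ and $1/(1+\delta)$, for which the following holds. If a polynomial-time player who is given the description attains the factor $n^{1/2-\eta}$, then SVL can be solved in randomized polynomial time.
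\end{theorem}

\section{When One Oracle is Global or Exact}\label{sec:good}
We use the following known result. The algorithms behind it sample a pure action, and $z_t$ below is the mean of that action.

\begin{theorem}[\cite{KKL}, see also \cite{Gar}]\label{thm:kkl}
Let $\K$ be a non-negative compact convex set with a global oracle of ratio $\alpha$, and let $F,\epsilon>0$. There are a horizon $N$ and a deterministic online algorithm choosing points $z_t\in\K$ such that, for all non-negative $c_1,\dots,c_N$ of norm at most $F$, with average $\bar c$,
\[
\tfrac1N\textstyle\sum_t\ip{z_t}{c_t}\le\alpha\min_{z\in\K}\ip z{\bar c}+\epsilon
\quad\text{or}\quad
\tfrac1N\sum_t\ip{z_t}{c_t}\ge\alpha\max_{z\in\K}\ip z{\bar c}-\epsilon,
\]
for a minimization or a maximization oracle, respectively. The horizon, the number of calls and the running time are polynomial in $\alpha,F,R_\K,1/\epsilon$ and the dimension.
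\end{theorem}

\begin{theorem}\label{thm:good-up}
Suppose that both sets have best-response oracles and that one of them is global or exact. With polynomially many calls the player can guarantee, for $\beta=\ax\ay^{-1}$,
\[
d(\bar\ell_T,(\beta S)_\downarrow)\le\big(1+3(G+\beta R_S)\big)/\sqrt T.
\]
\end{theorem}
\begin{proof}
Fix $w\in\B_+$, and write $A=A_w$, $v=v(w)$ and $\epsilon=\ay/(2\sqrt T)$. By Lemma~\ref{lem:outer}, it suffices to find $\bar x\in\X$ with $\ay\max_y\bar x^\top Ay\le\ax v+2\epsilon$. In each case one side learns and the other best-responds, as in \cite{FS}.

\emph{$\Ox$ is global.} Generate $x_t$ by Theorem~\ref{thm:kkl} with losses $Ay_t$, where $y_t=\Oy(A^\top x_t)$. The averages satisfy
$\ay\max_y\bar x^\top Ay\le\frac1N\sum_tx_t^\top Ay_t\le\ax\min_xx^\top A\bar y+\epsilon\le\ax v+\epsilon$.

\emph{$\Oy$ is global.} Generate $y_t$ by Theorem~\ref{thm:kkl} with gains $A^\top x_t$, where $x_t=\Ox(Ay_t)$. Then $x_t^\top Ay_t\le\ax v$ for all $t$, so $\ay\max_y\bar x^\top Ay\le\ax v+\epsilon$.

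\emph{$\Ox$ is exact.} Here $\rho=1$. Use the proof of Theorem~\ref{thm:two-up} with a polynomially smaller $\xi$.

\emph{$\Oy$ is exact.} Run Algorithm~\ref{alg:ls} on rescaled copies of $\K=\{1\}\times\Y$ and $\C=\{(G,-A^\top x):x\in\X\}$. The inner products $G-x^\top Ay$ are non-negative, and $\Oy$ supplies the required oracle with $\alpha=1$. Answer each iterate $y_t$ by $x_t=\Ox(Ay_t)$, so that $x_t^\top Ay_t\le\ax v$. For a suitable inverse-polynomial $\xi$, Lemma~\ref{lem:ls} gives
\[
G-\ax v\le\min_{y\in\Y}\max_t\,(G-x_t^\top Ay)+\epsilon .
\]
By the minimax theorem, the convex function $p\mapsto\max_y(\sum_tp_tx_t)^\top Ay$ has minimum at most $\ax v+\epsilon$ on the simplex. One call to $\Oy$ gives a subgradient with entries in $[0,G]$. So the subgradient method finds an $\epsilon$-minimizer $p$ in polynomial time, and we take $\bar x=\sum_tp_tx_t$.
\end{proof}

\begin{theorem}\label{thm:good-low}
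Fix constants $\ax>1>\ay>0$ and $1\le\beta<\ax\ay^{-1}$. For every $D\ge2$ there is a family of instances of dimension $O(D^5)$, with a best-response oracle of ratio $\ax$ for $\X$ and a global oracle of ratio $\ay$ for $\Y$, that excludes $\beta$ with a positive margin independent of $D$.
\end{theorem}
\begin{proof}
Use the ladder of Theorem~\ref{thm:two-low} with $1+B=\ay^{-1}$. Take a constant $\theta$ small enough that $\kappa:=\ax/(1+2B\theta)\ge1$. Add to $X_{k^\star}$ a copy of its element divided by $\kappa$; the height is unchanged. Enlarge $\Y$ by the points
\[
\hat y^j=\ay\big((1,\psi_j,\psi_j),\,0,\,\mathbf 1\big),
\]
which do not depend on the tags. By \eqref{eq:gt}, $\ip{x^i}{\hat y^j}\in1+[0,B\theta]$ for all $i,j$. The new action of the player therefore shows that $S=[0,(1+B\theta)/\kappa]$ is approachable.

Let $\Oy$ return the best of the points $\hat y^j$. Since $\hat y^j\ge\ay y^j$ coordinate-wise, this is a global oracle of ratio $\ay$. It makes no tag query.

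Next let $\Ox$ receive $c=\sum_j\pi_jy^j+\sum_j\hat\pi_j\hat y^j$ with non-negative weights. The block that is zero in $b_j$ determines $\sum_j\hat\pi_j$, and the first coordinate then determines $\sum_j\pi_j$. So the oracle can normalize the total weight to $1$ and remove the all-ones contribution from the last block. It submits the result $\sum_j\pi_jg_j$, receives $k$ and returns $x^k$. On other inputs it does the same computation, submitting $0$ if the computed total weight is not positive.

On a legal input the answer costs at most $1+2B\theta$, and every action costs at least $1/\kappa$. So the ratio is $\ax$.

Lemma~\ref{lem:ladder} forces a loss of at least $(1-\theta)\ay^{-1}$. The largest point of $\beta S$ is $\beta(1+B\theta)(1+2B\theta)/\ax$. As $\theta\to0$ the difference tends to $\ay^{-1}-\beta/\ax>0$, so a small constant $\theta$ proves the theorem.
\end{proof}

Theorem~\ref{thm:good-low} needs $\Ox$ to be neither global nor exact. Otherwise the phase scheme of \cite{MPS}, run with Theorem~\ref{thm:kkl} or Lemma~\ref{lem:ls}, attains the factor $\ax$ at a slower rate.

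\subsection*{Putting everything together}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithms are those of Theorems~\ref{thm:one-up}, \ref{thm:two-up} and \ref{thm:good-up}. For the lower bounds, let $r$ be large and pad each instance with zero coordinates to dimension $r$.

For part 1, use Theorem~\ref{thm:one-low} with $\delta=\ax-1$ and $D=\lceil\log^{8/7}r\rceil$. The assumed range of $\beta$ implies $\delta\ge1/r$, so $D\ge\log_2(1/\delta)$. It also implies $D^{12}\beta^2/\delta=o(r)$. Finally, $2^D/(4D)$ is superpolynomial in $r$.

For part 2, use Theorem~\ref{thm:two-low} with $\delta=\min\{1,\ax-1,\ay^{-1}-1\}$. Take the same $D$ for $\beta=\sqrt r/\log^3r$, and $D=\Theta(r^{2\eta/5})$ for $\beta=r^{1/2-\eta}$.

For part 3, use Theorem~\ref{thm:good-low} with $D=\Theta(r^{1/5})$.
\end{proof}

One regime remains open. If both oracles are available and both have relative error $\delta=o(1)$, our bounds place the best factor between $1+\delta\sqrt r$ and $1+\sqrt{\delta r}$, up to logarithmic factors. We have not optimized the rate in Theorem~\ref{thm:one-up} or the numbers of oracle calls.

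\begin{thebibliography}{99}\small
\bibitem{ABH} J. Abernethy, P. Bartlett, E. Hazan. Blackwell approachability and no-regret learning are equivalent. COLT 2011.
\bibitem{AADDF} A. Assos, I. Attias, Y. Dagan, C. Daskalakis, M. Fishelson. Online learning and solving infinite games with an ERM oracle. COLT 2023.
\bibitem{AD} D. Avis, M. Deza. The cut cone, $L^1$ embeddability, complexity, and multicommodity flows. \emph{Networks} 21, 1991.
\bibitem{BS} A. Bernstein, N. Shimkin. Response-based approachability with applications to generalized no-regret problems. \emph{JMLR} 16, 2015.
\bibitem{BPR} N. Bitansky, O. Paneth, A. Rosen. On the cryptographic hardness of finding a Nash equilibrium. FOCS 2015.
\bibitem{Bla} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1956.
\bibitem{Blum} A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. \emph{SIAM J. Comput.} 23, 1994.
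\bibitem{CM} G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. \emph{J. Algorithms} 55, 2005.
\bibitem{FS} Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. \emph{Games Econom. Behav.} 29, 1999.
\bibitem{Gar} D. Garber. Efficient online linear optimization with approximation algorithms. NeurIPS 2017.
\bibitem{GM} D. Garber, M. Massalha. Blackwell's approachability with approximation algorithms. arXiv:2502.03919, 2025.
\bibitem{Haz} E. Hazan. Introduction to online convex optimization. arXiv:1909.05207.
\bibitem{HAK} E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning} 69, 2007.
\bibitem{HHLL} E. Hazan, W. Hu, Y. Li, Z. Li. Online improper learning with an approximation oracle. NeurIPS 2018.
\bibitem{HK} E. Hazan, T. Koren. The computational power of optimization in online learning. STOC 2016.
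\bibitem{HKLM} E. Hazan, T. Koren, R. Livni, Y. Mansour. Online learning with low rank experts. COLT 2016.
\bibitem{KKL} S. Kakade, A. T. Kalai, K. Ligett. Playing games with approximation algorithms. \emph{SIAM J. Comput.} 39, 2009.
\bibitem{KS} W. Kautz, R. Singleton. Nonrandom binary superimposed codes. \emph{IEEE Trans. Inform. Theory} 10, 1964.
\bibitem{Lan} M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. NeurIPS 2017.
\bibitem{MPS} S. Mannor, V. Perchet, G. Stoltz. Approachability in unknown games: online learning meets multi-objective optimization. COLT 2014.
\bibitem{MMOSZ} T. Marinov, M. Mohri, P. Okoroafor, J. Schneider, J. Zimmert. Efficient opportunistic approachability. ALT 2026.
\bibitem{MGB} H. B. McMahan, G. Gordon, A. Blum. Planning in the presence of cost functions controlled by an adversary. ICML 2003.
\bibitem{Shi} N. Shimkin. An online convex optimization approach to Blackwell's approachability. \emph{JMLR} 17, 2016.
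\bibitem{ZS} B. H. Zhang, T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. IJCAI 2024.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:fw}}\label{app:fw}
Let $Q(x)=x^\top W_tx$, and let $x^\circ$ minimize $Q$ over $\K$. For $x\in\K$ and $z=\mathcal O(W_tx)$,
\[
2z^\top W_tx\le2\alpha\,(x^\circ)^\top W_tx\le\alpha^2Q(x^\circ)+Q(x).
\]
Also $Q(z-x)\le1$, because $\ip z{c_s}$ and $\ip x{c_s}$ lie in $[0,1]$. Put $\Delta(x)=Q(x)-\alpha^2Q(x^\circ)$. Expanding the square gives, for $\eta\in[0,1]$,
\[
\Delta(x+\eta(z-x))\le(1-\eta)\Delta(x)+\eta^2 .
\]
Let $\Delta_k$ be the value after $k$ steps. The first step has $\eta=1$, so $\Delta_1\le1\le4/3$. If $\Delta_k\le4/(k+2)$, then $\Delta_{k+1}\le4(k+1)/(k+2)^2\le4/(k+3)$. Hence $\Delta_k\le\xi^2$ for $k=\lceil4/\xi^2\rceil$. \qed

\section{Proof of Theorem~\ref{thm:explicit}}\label{app:svl}
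Given an SVL instance, use the game of Theorem~\ref{thm:two-low} with different tags. For a node $u$, let $z_u$ be the label of the leftmost leaf below $u$, and put
\[
g_j=\sum_{u\preceq j}\phi_uz_u^\top\in\{0,1\}^{Dq^2\times\lambda}.
\]
Let $Z=\sum_j\pi_jg_j$ for a distribution $\pi$. By \eqref{eq:phi} and the orthogonality of different depths, entry $l$ of $\phi_u^\top Z/q$ lies in $\pi(u)z_u(l)+[0,\theta/D]$. So if $\pi(u)>\theta/D$, we recover $z_u$ by testing which entries exceed $\theta/D$.

Define $\loc(Z)$, for any $Z$, by walking down from the root, whose label is $z_0$. At each step, compute this candidate label for the right child and check it with the verification circuit. Move right if it is accepted, and left otherwise. A left child has the same label as its parent. So the walk ends at a leaf $k$ knowing all the labels on its path, and Lemma~\ref{lem:tags}(i) holds as before.

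These labels determine $g_k$. If $k<k^\star$, then every node on the path to $k+1$ either lies on the path to $k$ or has leftmost leaf $k+1$. So one use of the successor circuit gives $g_{k+1}$.

Thus tag queries take polynomial time, and so do both oracles and the adversary of Lemma~\ref{lem:ladder}. The proof of the oracles' ratios used only Lemma~\ref{lem:tags}(i), so it is unchanged. In any round with loss below $\beta+1$, the adversary's walk reaches $k^\star$ and finds $z_{k^\star}$.

The dimension is $n=O(\lambda D^5\beta^2/\delta^2)$. Choose $\beta$ to be a large enough fixed power of the size of the SVL instance, so that $\beta\ge n^{1/2-\eta}$. A player who gets within $1/2$ of $(n^{1/2-\eta}S)_\downarrow$ has a round with loss below $\beta+1$. Simulating that player against this adversary therefore solves the SVL instance. \qed

\end{document}
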